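# Noisy Slices Suffice for Deep Networks: Private Generative Modeling from Polynomially Many Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The slicing privacy mechanism publishes noisy random projections of a dataset once, after which training has no privacy cost. We study how much a deep model can learn from this release. At a fixed privacy budget and any fixed accuracy per coordinate, we show that a number of records polynomial in the dimension suffices for all neural networks of bounded depth and spectral norm. The data need only satisfy a Poincaré inequality, as the output of every Lipschitz generator does. From one release we (i) estimate the expected outputs of all such networks simultaneously, and (ii) fit, by linear regression, a diffusion model whose variational bound matches that of the best such networks trained on the true distribution. Both algorithms run in polynomial time. We also prove a reverse inequality for the smoothed-sliced $f$-divergence: a Lipschitz generator that makes it inverse-polynomially small fools every discriminator in the class. The results rest on a new approximation theorem. Under any Poincaré law, these networks are close to polynomials whose degree does not depend on the dimension.

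## 1 Introduction

Building a generative model takes many attempts, with different architectures, losses and hyper-parameters. When differential privacy (DP) [3] is enforced through noisy gradients, every attempt spends part of the privacy budget. Greenewald, Yu, Wang and Xu [1], building on [2], proposed to spend it only once. Their *slicing mechanism* publishes noisy random projections of the records, and a generator is then fitted to these projections under the *smoothed-sliced $f$-divergence*.

The privacy of this method is well understood, but its utility is not. The consistency result in [1] sends the numbers of records and slices to infinity and gives no rate. There is also reason for doubt. For records with $d$ coordinates of unit size, privacy forces noise of order at least $\sqrt d$ in every coordinate. With polynomially many records, what can be extracted from such noise is essentially a list of moments of bounded degree. A deep network is far from being a polynomial of bounded degree on a ball of radius $\sqrt d$. We therefore ask:

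> *Can one release of noisy slices replace the raw data for training deep networks, without a curse of dimensionality?*

We give a positive answer when the data satisfy a Poincaré inequality and the networks have bounded depth and spectral norm. The weights are otherwise arbitrary and may be chosen after the release. The data need not be log-concave or have a density.

Our contributions are as follows.

- **Approximation.** Under every Poincaré law, such networks are close in $L^2$ to polynomials of dimension-free degree. For analytic activations the degree is also independent of the width (Theorem 1).
- **Evaluation without further access to the data.** One release from $d^{O(1)}$ records gives polynomial-time estimates of the expected outputs of all these networks (Theorem 2).
- **Slicing controls adversarial losses.** An inverse-polynomial bound on the smoothed-sliced $f$-divergence bounds the advantage of every discriminator in the class (Theorem 3). This fails for general Lipschitz discriminators (Proposition 1).
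- **Training with a global guarantee.** Least squares on the release produces a diffusion model that is as good, up to $\alpha$ nats per coordinate in the variational bound, as the best diffusion model with denoisers in the class (Theorem 4).

The exponents depend on the depth, the norm bound and the accuracy, and they are large. We give explicit bounds under a log-Sobolev inequality.

### Additional Related Work

For worst-case data, private synthesis in Wasserstein distance has error of order $n^{-1/d}$ [4]. Recent work avoids this rate by changing the target to the sliced Wasserstein distance [5, 6]. Other one-shot methods train generators on private kernel embeddings [7] or on locally privatized samples [8]. These results do not give polynomial sample bounds against deep networks. Polynomial approximation is a standard tool for non-interactive local privacy, mainly for generalized linear losses [9, 10]. Without distributional assumptions, even linear models require super-polynomially many records in that setting [11].

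Known polynomial approximations of deep networks depend on the number of hidden units or on $\ell_1$ norms of the weights [12, 13, 14], or assume random weights [15]. Under a spectral norm constraint, those $\ell_1$ norms can be as large as the square root of the width. A different line of work approximates *all* Lipschitz functions under special laws. The Gaussian case is classical. The strongly log-concave case was announced by Bizeul and Klartag and appears in [16]. For product exponential laws, the bound in [17] depends on the dimension. Our argument uses the layered structure of the function and needs neither curvature nor independence.

We borrow several tools. Wick (Appell) polynomials are classical [18], as is iterating a Poincaré inequality on functions with centered derivatives [19, 20]. Propagating cumulants through a circuit was proposed as a heuristic in [21]; Theorem 2 proves an error bound for a version of it. Polynomial score regression was used to learn Gaussian mixtures in [22, 23]. The gap between network discriminators and Wasserstein distance was identified in [24], and Proposition 1 adapts the local-generator idea of [25].

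All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The letters $Z,Z'$ denote independent standard Gaussians. The letters $C,c$ denote positive absolute constants that may change between occurrences. Running times count arithmetic operations. Mollifying or approximating a scalar activation is a one-dimensional task, and we count it as one operation.

### 2.1 Differential Privacy and Slicing

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbf X)\in S)\le e^\epsilon\Pr(\mathcal M(\mathbf X')\in S)+\delta$ for all events $S$ and all datasets $\mathbf X,\mathbf X'\in\mathbb R^{n\times d}$ differing in one row.

The slicing mechanism of [1] outputs $(\mathbf U,\mathbf X\mathbf U+\mathbf V)$. Here $\mathbf U\in\mathbb R^{d\times m'}$ and $\mathbf V\in\mathbb R^{n\times m'}$ have independent $\mathcal N(0,1/d)$ and $\mathcal N(0,\sigma_0^2)$ entries. We use it with the following parameters.

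**Definition 1 (The release).** Given $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, put
$$a=1+\frac{2\log(1/\delta)}{\epsilon},\qquad R=e\big(2\sqrt d+\log(300n)\big).$$
Project each record onto the ball of radius $R$ and divide it by $2R$. Then apply the slicing mechanism with $m'=d$ and $\sigma_0^2=2a^2/\epsilon$.

The release is $(\epsilon,\delta)$-DP for all datasets (Appendix B). Distributional assumptions are used only for utility.

For $\Theta$ uniform among $d\times k$ matrices with orthonormal columns, the smoothed-sliced $f$-divergence of [1] is
$$\mathrm{SD}_{f,k,\sigma^2}(P\|Q)=\mathbb E_\Theta\,\mathrm D_f\big(P_{\Theta^TX+\sigma Z}\,\|\,Q_{\Theta^TX+\sigma Z}\big).$$

### 2.2 Concentrated Data

**Definition 2.** A random vector $X$, or its law, is *Poincaré* if $\operatorname{Var}g(X)\le\mathbb E|\nabla g(X)|^2$ for all bounded $C^1$ functions $g$. It is *log-Sobolev* if $\operatorname{Ent}g(X)^2\le2\mathbb E|\nabla g(X)|^2$ for all such $g$.

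The second property implies the first. Both are preserved by products and by smooth $1$-Lipschitz maps [27]. Other constants reduce to these by scaling. We assume throughout that data and generator laws have mean of norm at most $\sqrt d$.

The main example is $X=G(Z)$ with $G$ any $1$-Lipschitz map, of any depth and latent dimension. Such laws are log-Sobolev and have been proposed as a model of realistic data [28]. The bound announced in [29] also places every isotropic log-concave law in the Poincaré class after scaling by an absolute constant. Our proofs do not use that result.

### 2.3 Networks

**Definition 3.** Fix an integer $L\ge1$ and a number $B\ge2$. A *network* is a map $F(x)=h_L$, where
$$h_0=x\in\mathbb R^d,\qquad h_l=\phi_l(W_lh_{l-1}),\qquad\|W_l\|_{\mathrm{op}}\le B,$$
and $\phi_l$ applies a $1$-Lipschitz function $\phi_{l,i}$ to coordinate $i$. Its *width* $w$ is the largest dimension of $h_0,\dots,h_L$.

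A $1$-Lipschitz function $\phi$ is *$\rho$-analytic* if $\phi'$ extends holomorphically to the strip $|\operatorname{Im}u|<\rho$ with modulus at most $2$. We consider two classes:

- $\mathcal N^{\mathrm{Lip}}$: arbitrary $1$-Lipschitz activations and width at most $Bd$.
- $\mathcal N^{\mathrm{an}}$: $(1/B)$-analytic activations and unrestricted width.

Activations may differ between neurons. Thus biases, linear layers and skip connections are covered. The first class contains spectrally normalized ReLU networks [26]. The second contains tanh, sigmoid and softplus networks.

Fix one of the two classes and call it $\mathcal N$. For $\alpha\in(0,1/2]$, Appendix A defines an integer $D(\alpha)\ge\log(1/\alpha)$ that **depends only on $L$, $B$ and $\alpha$**. When the laws in a statement are log-Sobolev, it satisfies
$$D(\alpha)\le(B/\alpha)^{C^L}\ \text{ for }\mathcal N^{\mathrm{Lip}},\qquad D(\alpha)\le\big(B\log(2/\alpha)\big)^{C^L}\ \text{ for }\mathcal N^{\mathrm{an}}.\tag{1}$$

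## 3 Main Results

We first state the approximation theorem. We then turn to evaluating networks from the release, and finally to training a generator.

### 3.1 Deep Networks Have Low Degree

**Theorem 1.** *Let $X\in\mathbb R^d$ be Poincaré and let $D=D(\alpha)$.*

*(a) For every $F\in\mathcal N^{\mathrm{an}}$ and every unit vector $u$, there is a polynomial $p$ of degree at most $D$ with*
$$\|\langle u,F(X)\rangle-p(X)\|_2\le\alpha.$$

*(b) For every $F\in\mathcal N^{\mathrm{Lip}}$, there is a polynomial map $p$ of degree at most $D$ with*
$$\|F(X)-p(X)\|_2\le\alpha\sqrt d.$$

**Remark 1.** The direct approach replaces each activation by a polynomial and adds up the errors. This loses a factor $\sqrt w$ per layer, so the degree grows with the width and the cost $d^{O(D)}$ is no longer polynomial. We instead move from the output to the input, keeping the current approximant as a *Wick polynomial* of the current layer. Every derivative of a Wick polynomial below its top order has mean zero. The Poincaré inequality can therefore be iterated, and it bounds the polynomial by the Euclidean norm of its coefficient tensor. Weight matrices act on this norm through their spectral norm, so the width never enters.

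### 3.2 Evaluating Networks from Noisy Slices

**Theorem 2.** *Let $D=D(\alpha)$ and draw $n\ge(2adD)^{CD}$ independent records from a Poincaré law $P$. With probability at least $0.99$ over the records and the mechanism, the following holds simultaneously for all $F\in\mathcal N$. From the release one can compute, in time $n(2wD)^{O(D)}$, an estimate $\hat\mu(F)$ with*
$$|\hat\mu(F)-\mathbb E_PF|\le\alpha\sqrt w.$$

Because the guarantee is uniform, the networks may be chosen adaptively and in unlimited number.

**Remark 2.** When $w=O(d)$, this is accuracy $O(\alpha)$ per coordinate. For example, consider the reconstruction loss $d^{-1}\sum_i\ell(F_i(X)-X_i)$ with $\ell$ $1$-Lipschitz. It is $d^{-1/2}$ times a scalar network, so its expectation is estimated to within $O(\alpha)$. Independent Gaussian inputs can be appended to $X$, which covers denoising losses as well. For log-Sobolev data and analytic activations, (1) gives inverse-polynomial *absolute* error from $\exp(\operatorname{polylog}w)$ records.

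The authors of [1] ask which inequalities for $f$-divergences carry over to their divergence. The next result is an inequality in the direction opposite to data processing. It holds already for $k=1$.

**Theorem 3.** *Suppose $f$ is twice differentiable at $1$ with $f''(1)>0$. There is $c_f>0$ with the following property. Let $P,Q$ be Poincaré laws on $\mathbb R^d$, let $1\le k\le d$ and $\sigma>0$, and put $D=D(\alpha)$. If*
$$\mathrm{SD}_{f,k,\sigma^2}(P\|Q)\le c_f\big(2dD(1+\sigma)\big)^{-CD},$$
*then $|\mathbb E_PF-\mathbb E_QF|\le\alpha\sqrt w$ for every $F\in\mathcal N$.*

Two Poincaré laws with equal means and covariances can be separated by order $\sqrt d$ by a scalar network of width $d$. Theorem 3 says that fitting the slices with a Lipschitz generator removes all but an arbitrarily small fraction of such a gap. The layered structure of the discriminator is essential.

**Proposition 1.** *For infinitely many $d$ there are laws $P,Q$ on $[-1,1]^d$, both $C$-Lipschitz images of standard Gaussians, whose moments agree up to degree $cd$ and which satisfy $W_1(P,Q)\ge c\sqrt d$. For the squared Hellinger divergence, $\mathrm{SD}_{f,k,\sigma^2}(P\|Q)\le e^{-cd}$ for all $k$ and all $\sigma^2\ge d$.*

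### 3.3 Training Generative Models

Theorems 2 and 3 leave a non-convex optimization to the user. For diffusion models it can be avoided.

Fix signal-to-noise levels $0=t_0<t_1<\dots<t_K=\lambda$ with $\lambda\ge1$, and put $s_i=t_{i+1}-t_i$. Given denoisers $\mathbf F=(F_0,\dots,F_{K-1})$, define two chains started at zero:
$$Y_{i+1}=Y_i+s_iX+\sqrt{s_i}\,Z_i,\qquad Y'_{i+1}=Y'_i+s_iF_i(\bar Y'_i)+\sqrt{s_i}\,Z_i.\tag{2}$$
The $Z_i$ are independent standard Gaussians, a bar denotes division by $\sqrt{t_i(1+t_i)}$, and $F_0$ is a constant vector. The second chain is the usual diffusion sampler [30], up to scaling. Let $Q_{\mathbf F}$ be the law of its output $Y'_K/\lambda$. Its target is the law $P^\lambda$ of $Y_K/\lambda$, that is, of $X+Z/\sqrt\lambda$.

Let $\mathcal E(\mathbf F)$ be the KL divergence of the first path law from the second. Conditioning on $X$ and applying data processing gives
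$$\mathrm{KL}(P^\lambda\|Q_{\mathbf F})\le\mathcal E(\mathbf F)=\frac12\sum_{i<K}s_i\,\mathbb E|X-F_i(\bar Y_i)|^2-I(X;Y_K).\tag{3}$$
Up to an additive term independent of $\mathbf F$, this is the standard variational training objective.

**Algorithm 1 (Training a diffusion model from noisy slices).**

1. From the release, estimate all moments of $X$ of degree at most $2D$ (Lemma 4).
2. Let $\psi$ be the vector of monomials of degree at most $D$. For $1\le i<K$, substitute these estimates into $M_i=\mathbb E\,\psi(\bar Y_i)\psi(\bar Y_i)^T$ and $S_i=\mathbb E\,\psi(\bar Y_i)X^T$. Call the results $\hat M_i$ and $\hat S_i$.
3. Put $\hat F_i=\hat S_i^T\hat M_i^{+}\psi$, where $+$ denotes the pseudoinverse. Let $\hat F_0$ be the estimated mean.
4. Output the sampler (2) with denoisers $\hat{\mathbf F}$.

**Theorem 4.** *Suppose $P^\lambda$ is Poincaré. Let $D=D(\alpha/(2\lambda))$ and draw $n\ge(2ad\lambda D)^{CD}$ independent records from $P$. Algorithm 1 is $(\epsilon,\delta)$-DP and runs in time $(n+K)(2dD)^{O(D)}$. With probability at least $0.99$,*
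$$\mathrm{KL}(P^\lambda\|Q_{\hat{\mathbf F}})\le\mathcal E(\hat{\mathbf F})\le\inf_{\mathbf F}\mathcal E(\mathbf F)+\alpha d,$$
*where the infimum is over all $F_0\in\mathbb R^d$ and all $\mathbb R^d$-valued $F_1,\dots,F_{K-1}\in\mathcal N$.*

The competitor knows $P$, has no privacy constraint, and finds a globally optimal network separately at each noise level. Only the smoothed law $P^\lambda$ must be Poincaré, so the records may be discrete.

**Remark 3.** Suppose $P^\lambda$ is log-Sobolev and $\mathcal N=\mathcal N^{\mathrm{an}}$. Replacing $\alpha$ by $\alpha/d$ and using (1) gives a total excess of $\alpha$ nats. The time and sample size are then quasi-polynomial in $d/\alpha$.

## 4 Final Remarks and Limitations

For concentrated data, one release of noisy slices supports the evaluation of all bounded-depth networks of bounded spectral norm. It also supports training a diffusion model that competes with all of them. The cost in the dimension is polynomial.

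The result has four main limitations.

- **Size of the bounds.** They are far from practical. The degrees in (1) are doubly exponential in the depth, and for general Poincaré laws we prove only that the degree is finite. We do not know the correct dependence on depth.
- **The data assumption.** It excludes widely separated modes, unless they are labeled and modeled separately. Any moment method needs some tail assumption. For each $\beta<1$ there are distinct laws with tails $e^{-|u|^\beta}$ and identical moments, and a network with one hidden layer separates their $d$-fold products by order $\sqrt d$.
- **The architecture.** Attention layers are not covered.
- **The training procedure.** Theorem 3 concerns the population divergence. It does not analyze the kernel estimator or the gradient dynamics used in [1].

## References

[1] K. Greenewald, Y. Yu, H. Wang, K. Xu. Privacy without noisy gradients: slicing mechanism for generative model training. NeurIPS, 2024.

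[2] A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. ICML, 2021.

[3] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[4] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*, 2024.

[5] L. Rosenblatt, R. T. Witter, C. Musco. Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081.

[6] R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196.

[7] F. Harder, K. Adamczewski, M. Park. DP-MERF. AISTATS, 2021.

[8] D. Reshetova, W.-N. Chen, A. Özgür. Training generative models from privatized data. arXiv:2306.09547.

[9] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively. ICML, 2017.

[10] D. Wang, M. Gaboardi, A. Smith, J. Xu. Empirical risk minimization in the non-interactive local model of differential privacy. *JMLR*, 2020.

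[11] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[12] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.

[13] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.

[14] G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift. ICLR, 2025.

[15] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.

[16] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[17] P. Bizeul, B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

[18] F. Avram, M. Taqqu. Noncentral limit theorems and Appell polynomials. *Ann. Probab.*, 1987.

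[19] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*, 2015.

[20] F. Götze, H. Sambale. Higher order concentration in presence of Poincaré-type inequalities. *High Dimensional Probability VIII*, 2019.

[21] P. Christiano, E. Neyman, M. Xu. Formalizing the presumption of independence. arXiv:2211.06738.

[22] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

[23] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

[24] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[25] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. ICLR, 2022.

[26] T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.

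[27] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. 2014.

[28] M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. ICML, 2020.

[29] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[30] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[31] D. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 2007.

[32] L. N. Trefethen. *Approximation Theory and Approximation Practice*. 2013.

[33] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 1959.

[34] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

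[35] R. Gallager. *Low-Density Parity-Check Codes*. 1963.

## A Approximation Analysis

A Poincaré vector $z$ has exponential tails [27], so its inequality extends by truncation to $C^1$ functions with polynomially bounded gradient. For such $g$ and all $q\ge2$,
$$\|g(z)-\mathbb Eg(z)\|_q\le q\,\|\nabla g(z)\|_q.\tag{4}$$
The case $q=2$ is immediate. For $q>2$, center $g$ and apply the Poincaré inequality to $|g|^{q/2}$. Hölder's inequality and $(\mathbb E|g|^{q/2})^2\le\mathbb Eg^2\,\mathbb E|g|^{q-2}$ give
$$\|g\|_q^2\le\|g\|_2^2+\tfrac{q^2}4\|\nabla g\|_q^2\le q^2\|\nabla g\|_q^2.$$

**Wick products.** Let $\xi_1,\dots,\xi_j$ be real random variables with all moments finite. Define ${:}\xi_1\cdots\xi_j{:}$ as the coefficient of $t_1\cdots t_j$ in the formal series
$$e^{\sum_rt_r\xi_r}\big/\,\mathbb E\,e^{\sum_rt_r\xi_r}.$$
The empty product is $1$. The following facts are read off from the series.

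- **(W1)** The product is symmetric and multilinear. It has mean zero when $j\ge1$.
- **(W2)** It is a polynomial in the values $\xi_r$, affine in each, with coefficients fixed by their joint law. Differentiating in $\xi_r$ deletes that factor.
- **(W3)** $\mathbb E[\xi_0\,{:}\xi_1\cdots\xi_j{:}]$ is the joint cumulant $\kappa(\xi_0,\dots,\xi_j)$.

Wick products of vectors are tensors, defined entrywise. For every polynomial $g$,
$$g(z)=\sum_{k\ge0}\frac1{k!}\big\langle\mathbb E\nabla^kg(z),\,{:}z^{\otimes k}{:}\big\rangle.\tag{5}$$
To see this, note that (5) holds formally for $g(x)=e^{\langle t,x\rangle}$, and compare coefficients in $t$.

**Lemma 1 (Wick bound).** *Let $z\in\mathbb R^m$ be Poincaré. For $r\le j$, let $g_r(z)=(g_{r,i}(z_i))_{i\le m}$, where each $g_{r,i}$ is $C^1$ with polynomially bounded derivative. Put $b_r=\max_i\|g'_{r,i}(z_i)\|_{4j}$. Then every tensor $T$ of order $j$ satisfies*
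$$\big\|\langle T,{:}g_1(z)\otimes\dots\otimes g_j(z){:}\rangle\big\|_2\le(4j)^j\,|T|\prod_rb_r.$$

*Proof.* Define $q_s\in[2,4]$ by $1/q_s=1/4+s/(4j)$ for $0\le s\le j$. Let $S\subseteq[j]$ have size $s$, let $T$ be any tensor of order $s$, and put $H=\langle T,{:}\bigotimes_{r\in S}g_r(z){:}\rangle$. We show by induction on $s$ that
$$\|H\|_{q_s}\le4^s\,s!\,|T|\prod_{r\in S}b_r.$$

The case $s=0$ is trivial. For $s\ge1$, (W2) gives
$$\partial_iH=\sum_{r\in S}g'_{r,i}(z_i)\,H_{r,i}.$$
Here $H_{r,i}$ is the Wick polynomial in the remaining factors whose coefficient tensor $T_{r,i}$ is obtained by fixing index $r$ of $T$ to $i$.

By (W1), $H$ is centered. Apply (4), then Minkowski's inequality (using $q_s\ge2$), and then Hölder's inequality:
$$\|H\|_{q_s}\le4\sum_{r\in S}\Big(\sum_i\|g'_{r,i}(z_i)H_{r,i}\|_{q_s}^2\Big)^{1/2}\le4\sum_{r\in S}b_r\Big(\sum_i\|H_{r,i}\|_{q_{s-1}}^2\Big)^{1/2}.$$
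Since $\sum_i|T_{r,i}|^2=|T|^2$, the induction closes. Taking $s=j$ proves the lemma. ∎

**Lemma 2 (One neuron).** *Let $J\ge2$ be an integer, $\rho\in(0,1]$ and $\eta=e^{-4J^2}$. There is an integer $\Delta=\Delta(J,\rho)$ with the following property. For every $\rho$-analytic $\phi$ there is a polynomial $\pi(u)=\phi(0)+\sum_{k=1}^\Delta c_ku^k$, with $\sum_k|c_k|\le e^\Delta$, such that every centered real Poincaré variable $\xi$ satisfies*
$$\|\phi'(\xi)-\pi'(\xi)\|_{4J}\le\eta,\qquad\|\phi(\xi)-\pi(\xi)\|_2\le\eta.$$
*If this is required only for log-Sobolev $\xi$, one can take $\Delta\le(J/\rho)^C$.*

*Proof.* By (4), $\mathbb Ee^{|\xi|/8}\le2$. In the log-Sobolev case, Herbst's bound $\mathbb Ee^{t\xi}\le e^{t^2/2}$ gives $\mathbb Ee^{\xi^2/4}\le2$. Put $\omega(u)=e^{|u|/(32J)}$ in the first case and $\omega(u)=e^{u^2/(16J)}$ in the second. Then $\|\omega(\xi)\|_{4J}\le2$.

It suffices to find a polynomial $\pi'$ with $|\phi'-\pi'|\le\eta\omega/8$ on $\mathbb R$. Indeed, integrating gives $|\phi-\pi|\le\eta|u|\omega/8$, and $\|\xi\omega(\xi)\|_2\le\|\xi\|_4\|\omega(\xi)\|_4\le8$.

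*Poincaré case.* The functions $\phi'$ are bounded by $1$, and are $(2/\rho)$-Lipschitz by Cauchy's estimate. By Arzelà–Ascoli they form a precompact set for the norm $\sup|g|/\omega$. For the weight $\omega=e^{c|u|}$, polynomials are dense in this norm among continuous $g$ with $g/\omega\to0$ at infinity. This is the solution of Bernstein's approximation problem [31]. Hence one finite list of polynomials serves all $\phi$. Choose $\Delta$ to bound their degrees and coefficients.

*Log-Sobolev case.* Let $k=(J/\rho)^C$, rounded up, and let $r=\sqrt{32Jk}$. Take $\pi'$ to be the degree-$k$ Chebyshev truncation of $\phi'$ on $[-r,r]$. A function bounded by $2$ on the Bernstein ellipse of parameter $\varrho$ has truncation error at most $4\varrho^{-k}/(\varrho-1)$ [32, Theorem 8.2]. With $\varrho=1+\rho/(2r)$, the error on $[-r,r]$ is at most
$$(8r/\rho)\,e^{-\rho k/(4r)}\le\eta/8.$$

In particular $|\pi'|\le2$ on $[-r,r]$. For $|u|>r$, the extremal growth of Chebyshev polynomials gives
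$$|\pi'(u)|\le2(2|u|/r)^k\le2e^{ku^2/r^2}=2\,\omega(u)^{1/2}.$$
There $\omega^{1/2}\ge e^k$, so $|\phi'-\pi'|\le3e^{-k}\omega\le\eta\omega/8$. Finally, a degree-$k$ polynomial bounded by $2$ on $[-1,1]$ has absolute coefficient sum at most $e^{Ck}$. Take $\Delta=Ck$. ∎

This choice of $\eta$ ensures that
$$e^J\cdot J(8J)^J\eta\le\tfrac12e^{-J}.\tag{6}$$
Put $N=J\Delta$ and $\Phi(J)=C_0N^3$, where $C_0$ is a large absolute integer.

For a random vector $z$, let $\mathcal W_J(z)$ be the set of variables
$$\text{const}+\sum_{j=1}^J\langle T_j,{:}z^{\otimes j}{:}\rangle\qquad\text{with}\quad\sum_j|T_j|\le e^J.$$
By multilinearity,
$$\mathcal W_J(Wz)\subseteq\mathcal W_J(z)\qquad\text{whenever }\|W\|_{\mathrm{op}}\le1.\tag{7}$$

**Lemma 3 (One layer).** *Let $z$ be Poincaré and let $\phi$ act coordinatewise by $\rho$-analytic functions. Every element of $\mathcal W_J(\phi(z))$ is within $e^{-J}$ in $L^2$ of an element of $\mathcal W_{\Phi(J)}(z)$.*

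*Proof.* Apply Lemma 2 to $\phi_i(\mathbb Ez_i+\cdot)$ and shift back to obtain $\pi_i$. For $j\le J$ and a tensor $T$ of order $j$, put
$$H=\langle T,{:}\phi(z)^{\otimes j}{:}\rangle,\qquad\tilde H=\langle T,{:}\pi(z)^{\otimes j}{:}\rangle.$$
Replace the factors one at a time. In Lemma 1, the factors $\phi$, $\pi$ and $\phi-\pi$ have $b_r$ at most $1$, $2$ and $\eta$ respectively. Hence
$$\|H-\tilde H\|_2\le j(8j)^j\eta\,|T|.$$
Summing over $j$ and using (6) gives the required error.

It remains to expand $\tilde H$, a polynomial in $z$ of degree at most $N$, by (5). By (4) and the coefficient bound, every derivative $\pi_i^{(k)}(z_i)$ with $k\ge1$ has $L^{2J}$ norm at most
$$M=(2eJ\Delta^2)^\Delta.$$

The Leibniz rule writes $\nabla^k\tilde H$ as a sum of $j^k$ tensors, one for each assignment of the $k$ derivatives to the $j$ factors. Fix an assignment. Suppose the factors $r\in S$ receive $k_r\ge1$ derivatives and the others receive none. Since $\pi$ acts coordinatewise, an entry vanishes unless all derivatives assigned to $r$ are taken in one coordinate $i_r$. By (W2), the remaining entries are
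$$\prod_{r\in S}\pi_{i_r}^{(k_r)}(z_{i_r})\cdot\big\langle T_{i_S},{:}\pi(z)^{\otimes(j-|S|)}{:}\big\rangle,$$
one for each $i_S=(i_r)_{r\in S}$. Here $T_{i_S}$ is $T$ with those indices fixed.

By Hölder's inequality and Lemma 1, the expectation of this entry has modulus at most $(8jM)^j|T_{i_S}|$. Since $\sum_{i_S}|T_{i_S}|^2=|T|^2$,
$$\sum_{k\ge1}\frac{|\mathbb E\nabla^k\tilde H|}{k!}\le\sum_{k\ge1}\frac{j^k}{k!}(8jM)^j|T|\le(8ejM)^j|T|.$$
Finally, $e^J(8eJM)^J\le e^{\Phi(J)}$ when $C_0$ is large. ∎

**Normalization and the definition of $D(\alpha)$.** Replace $h_l$ by $h_l/B^l$, $W_l$ by $W_l/B$, and $\phi_l(u)$ by $\phi_l(B^lu)/B^l$. All layers are now $1$-Lipschitz, and the output has been divided by $B^L$. Put $\alpha'=\alpha B^{-L-1}$.

- For $\mathcal N^{\mathrm{an}}$, the new activations are $\rho$-analytic with $\rho=B^{-L-1}$.
- For $\mathcal N^{\mathrm{Lip}}$, put $\rho=\alpha'/(2L)$ and replace each new activation by $u\mapsto\mathbb E\phi(u+\rho Z)$. Its derivative has modulus at most $e^{(\operatorname{Im}u)^2/(2\rho^2)}$, so it is $\rho$-analytic. The output changes pointwise by at most $L\rho\sqrt w=\alpha'\sqrt w/2$.

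We call the result the *normalized network*. Define
$$J_0=\big\lceil\log(2(L+1)/\alpha')\big\rceil,\qquad J_{l+1}=\Phi(J_l),\qquad D(\alpha)=J_L.$$
In the log-Sobolev case $\Phi(J)\le(J/\rho)^C$. Therefore $D(\alpha)\le(J_0/\rho)^{(C+1)^L}$, which gives (1).

*Proof of Theorem 1.* In the normalized network, each $W_lh_{l-1}$ is a smooth $1$-Lipschitz function of $X$. It is therefore Poincaré, and it is log-Sobolev if $X$ is.

For a unit vector $u$ we have $\langle u,h_L\rangle\in\mathcal W_{J_0}(h_L)$. Apply Lemma 3 and (7) at layers $L,L-1,\dots,1$. This produces an element of $\mathcal W_D(X)$, which is a polynomial of degree at most $D$. The total $L^2$ error is at most $Le^{-J_0}\le\alpha'/2$. Multiplying by $B^L$ proves (a).

For (b), approximate each output coordinate in this way and add the mollification error. The total is at most $B^L\alpha'\sqrt w\le\alpha\sqrt d$. ∎

## B Privacy Analysis and Moment Recovery

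We use [1, Theorem 1]. It states the following for rows of norm at most $1$ and adjacent datasets whose differing rows are within distance $1$. If $a>1$ and $g=(a^2-a)/\sigma_0^2<d$, then the slicing mechanism is
$$\Big(\frac{m'a}{2\sigma_0^2(d-g)}+\frac{\log(1/\delta)}{a-1},\ \delta\Big)\text{-DP}.$$

In Definition 1 all rows have norm at most $1/2$, and $g\le\epsilon/2\le d/2$. The first term is at most $a/\sigma_0^2\le\epsilon/2$, and the second equals $\epsilon/2$. So the release, and everything computed from it, is $(\epsilon,\delta)$-DP.

If $X$ is Poincaré with $|\mathbb EX|\le\sqrt d$, then (4) gives
$$\|X\|_q\le2\sqrt d+q\qquad(q\ge2).\tag{8}$$
By Jensen's inequality, (8) also holds if only $X+Z/\sqrt\lambda$ is Poincaré.

**Lemma 4.** *Assume (8), $\zeta\in(0,1)$ and $n\ge\zeta^{-4}(2adD)^{CD}$. With probability at least $0.99$, all moments $\mathbb EX^\nu$ of degree at most $2D$ can be estimated from the release to within $\zeta$. The time needed is $n(2dD)^{O(D)}$.*

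*Proof.* Apply Markov's inequality to (8) with $q=\log(300n)$. It shows that some record is clipped with probability at most $1/300$. We may therefore analyze the mechanism without clipping.

The least singular value of a standard Gaussian $d\times d$ matrix is below $u/\sqrt d$ with probability at most $Cu$ [34]. So $\|\mathbf U^{-1}\|_{\mathrm{op}}\le Cd$ except with probability $1/300$. Condition on such a $\mathbf U$.

Multiplying the released rows by $2R\,\mathbf U^{-1}$ gives $\tilde x_i=x_i+\xi_i$. The $\xi_i$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is known and $\|\Sigma\|_{\mathrm{op}}\le C(R\sigma_0d)^2$. With $\xi'\sim\mathcal N(0,\Sigma)$, define
$$\hat m_\nu=\frac1n\sum_i\mathbb E_{\xi'}(\tilde x_i+\mathrm i\xi')^\nu.$$
The inner expectation is real and is computed by the Gaussian pairing formula. All nonconstant monomials in $\xi_i+\mathrm i\xi'$ have mean zero, so $\hat m_\nu$ is unbiased.

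By (8) and $a\ge1/\epsilon$, its variance is at most
$$\frac{(2adD\log n)^{CD}}n\le\frac{(2adD)^{C'D}}{\sqrt n}.$$
The second step uses $(\log n)^r\le(2r)^r\sqrt n$. Chebyshev's inequality and a union bound over at most $(d+1)^{2D}$ monomials finish the proof. ∎

## C Other Omitted Proofs

### C.1 Proof of Theorem 2

Let $\kappa_j(z)$ be the order-$j$ cumulant tensor of $z$. A *$J$-sketch* of $z$ is a list of symmetric tensors $\hat\kappa_2,\dots,\hat\kappa_J$ with
$$|\hat\kappa_j-\kappa_j(z)|\le e^{-J}\sqrt w.$$
A sketch remains valid when $z$ is translated. If $\|W\|_{\mathrm{op}}\le1$, then $(W^{\otimes j}\hat\kappa_j)_j$ is a $J$-sketch of $Wz$.

**Lemma 5.** *Let $z$ be Poincaré, of dimension at most $w$, with known mean. Let $\phi$ act coordinatewise by $\rho$-analytic functions. From a $\Phi(J)$-sketch of $z$ one can compute a $J$-sketch of $\phi(z)$ and an estimate of $\mathbb E\phi(z)$ with error at most $e^{-J}\sqrt w$. The time needed is $(2wN)^{O(N)}$.*

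*Proof.* Shifting the activations, we may assume $\mathbb Ez=0$. Take $\pi_i$ from Lemma 2. A *section* of a tensor is the tensor obtained by fixing one index.

*Step 1: replace $\phi$ by $\pi$.* For $j\le J$, telescope $\kappa_j(\phi(z))-\kappa_j(\pi(z))$ into $j$ mixed cumulant tensors, each having one argument $\phi-\pi$. Fix the index of that argument to $i$. By (W3), pairing the resulting section with a unit tensor $T$ gives
$$\mathbb E\big[(\phi_i-\pi_i)(z_i)\,\langle T,{:}g_1(z)\otimes\dots\otimes g_{j-1}(z){:}\rangle\big],\qquad g_r\in\{\phi,\pi\}.$$
By Lemma 1 this is at most $\eta(8j)^j$. Summing squares over $i$ and using (6),
$$|\kappa_j(\phi(z))-\kappa_j(\pi(z))|\le j(8j)^j\eta\sqrt w\le\tfrac12e^{-J}\sqrt w.$$
This includes $j=1$, the mean.

*Step 2: trim the sketch.* By (W3) and Lemma 1, every section of $\kappa_k(z)$ with $2\le k\le N$ has norm at most $\Gamma=(4N)^N$.

Call $i$ *bad* for order $k$ if the $i$-th section of $\hat\kappa_k$ has norm greater than $2\Gamma$. Form $\tilde\kappa_k$ by setting to zero all entries with a bad index. All its sections have norm at most $2\Gamma$. At a bad index, the true section is smaller in norm than the error section. Hence
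$$|\tilde\kappa_k-\kappa_k(z)|^2\le(k+1)\,|\hat\kappa_k-\kappa_k(z)|^2.\tag{9}$$

*Step 3: evaluate the cumulants of $\pi(z)$.* Expand each $\pi_i$ in monomials. The constant terms affect only the mean and are known exactly.

The Leonov–Shiryaev formula [33] expresses $\kappa(z_{i_1}^{k_1},\dots,z_{i_j}^{k_j})$ as follows. Take $j$ groups of positions, where group $r$ has $k_r$ positions, each carrying the variable $z_{i_r}$. Sum over all partitions of the positions whose blocks connect the groups. Each partition contributes the product of the joint cumulants of its blocks. Singleton blocks contribute zero because $\mathbb Ez=0$. Our estimate is this formula with $\tilde\kappa$ in place of $\kappa(z)$. It is a symmetric tensor.

Fix the exponents and a partition, and telescope the error over its blocks. In each resulting term, one block carries an error tensor $E=\tilde\kappa_k-\kappa_k(z)$. The others carry tensors whose sections have norm at most $2\Gamma$. By connectivity, order the blocks so that the error block comes first and each later block shares a group with an earlier one.

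Now sum the square of the term over $i_1,\dots,i_j$. Start with the indices of the groups that meet only the last block. At least one index of that block remains fixed. Different values of the summed indices select different entries of one section, so this sum contributes at most $(2\Gamma)^2$. Remove the block and repeat. The first block contributes at most $|E|^2$. Thus the term has norm at most $(2\Gamma)^N|E|$.

There are at most $\Delta^J$ choices of exponents, $N^N$ partitions and $N$ blocks. Each product of monomial coefficients is at most $e^N$ in modulus. With (9), the total error is at most
$$e^{CN^3}e^{-\Phi(J)}\sqrt w\le\tfrac12e^{-J}\sqrt w$$
when $C_0$ is large. Adding the error from Step 1 proves the lemma. ∎

**Lemma 6.** *Let $X$ be Poincaré and $D=D(\alpha)$. There is a deterministic algorithm that takes $F\in\mathcal N$ and the moments of $X$ up to degree $D$, each to within $(2dD)^{-CD}$, and estimates $\mathbb EF(X)$ to within $\alpha\sqrt w/2$. Its running time is $(2wD)^{O(D)}$.*

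*Proof.* By (8) and the moment–cumulant formula, the input yields a $D$-sketch of $X$ and a vector $\hat\mu_0$ with $|\hat\mu_0-\mathbb EX|\le e^{-D}$. Work with the normalized network.

Put $\tilde h_0=X-\mathbb EX+\hat\mu_0$. Suppose $\tilde h_{l-1}$ has known mean $\hat\mu_{l-1}$ and that we hold a $J_{L-l+1}$-sketch of it. The same is then true of $z_l=W_l\tilde h_{l-1}$. Lemma 5 gives a $J_{L-l}$-sketch of $\phi_l(z_l)$ and an estimate $\hat\mu_l$ of its mean. Define
$$\tilde h_l=\phi_l(z_l)-\mathbb E\phi_l(z_l)+\hat\mu_l.$$
This vector has mean exactly $\hat\mu_l$ and the same sketch. It is a smooth $1$-Lipschitz function of $X$, so the induction continues. The vectors $\tilde h_l$ are used only in the analysis.

Each step introduces a deterministic shift of norm at most $e^{-J_0}\sqrt w$, and all layers are $1$-Lipschitz. Hence, pointwise,
$$|\tilde h_L-h_L|\le(L+1)e^{-J_0}\sqrt w\le\alpha'\sqrt w/2.$$
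Output $B^L\hat\mu_L$. Including the mollification error, it is within $B^L\alpha'\sqrt w\le\alpha\sqrt w/2$ of $\mathbb EF(X)$. ∎

Theorem 2 follows from Lemmas 4 and 6, because the event in Lemma 4 does not depend on $F$. ∎

### C.2 Proof of Theorem 3

Convexity and $f''(1)>0$ give a constant $c_f>0$ with
$$f(t)-f'(1)(t-1)\ge c_f\frac{(t-1)^2}{t+1}\qquad(t\ge0).$$
Let $\theta$ be the first column of $\Theta$, which is uniform on the sphere. Let $p_\theta,q_\theta$ be the densities of $\langle\theta,X\rangle+\sigma Z$ under $P$ and $Q$. By data processing,
$$\mathbb E_\theta\int\frac{(p_\theta-q_\theta)^2}{p_\theta+q_\theta}\le\frac{\mathrm{SD}_{f,k,\sigma^2}(P\|Q)}{c_f}.$$

For $j\le D$, put $E_j=\mathbb E_PX^{\otimes j}-\mathbb E_QX^{\otimes j}$ and $g_j(y)=\mathbb E(y+\mathrm i\sigma Z')^j$. Then
$$\int g_j\,(p_\theta-q_\theta)=\langle E_j,\theta^{\otimes j}\rangle.$$
By (8), $\int g_j^2(p_\theta+q_\theta)\le(2dD(1+\sigma))^{CD}$. Cauchy–Schwarz therefore gives
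$$\mathbb E_\theta\langle E_j,\theta^{\otimes j}\rangle^2\le\big(2dD(1+\sigma)\big)^{CD}\,\frac{\mathrm{SD}_{f,k,\sigma^2}(P\|Q)}{c_f}.$$

The top Hermite component of $\langle E_j,Z^{\otimes j}\rangle$ has second moment $j!\,|E_j|^2$. Hence
$$\mathbb E_\theta\langle E_j,\theta^{\otimes j}\rangle^2=\frac{\mathbb E\langle E_j,Z^{\otimes j}\rangle^2}{\mathbb E|Z|^{2j}}\ge\frac{|E_j|^2}{(d+2j)^j}.$$

Under the hypothesis of the theorem, the moments of $Q$ are thus a valid input to Lemma 6 for both $P$ and $Q$. The single output of that algorithm is within $\alpha\sqrt w/2$ of both expectations. ∎

### C.3 Proof of Theorem 4

Put $\beta=\alpha/(2\lambda)$. Fix $1\le i<K$ and write $t=t_i$. In law,
$$\bar Y_i=\sqrt{\frac t{1+t}}\Big(X+\frac Z{\sqrt\lambda}\Big)+\sqrt{\frac{1-t/\lambda}{1+t}}\,Z'.$$
The squared coefficients sum to at most $1$. So $\bar Y_i$ is Poincaré, and it is log-Sobolev if $P^\lambda$ is.

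*Approximation.* Let $p_i$ be the least-squares predictor of $X$ among polynomial maps of degree at most $D$ in $\bar Y_i$. By Theorem 1, every $\mathbb R^d$-valued $F\in\mathcal N$ satisfies
$$\|X-p_i(\bar Y_i)\|_2\le\|X-F(\bar Y_i)\|_2+\beta\sqrt d.$$
The left side is also at most $\|X-\mathbb EX\|_2\le\sqrt d$. Therefore
$$\|X-p_i(\bar Y_i)\|_2^2\le\|X-F(\bar Y_i)\|_2^2+2\beta d.\tag{10}$$

*Conditioning.* Given $X$, the vector $\bar Y_i$ is Gaussian with covariance $I/(1+t)$. For any polynomial $p$ of degree at most $D$, the Hermite expansion gives
$$\|\nabla p(\bar Y_i)\|_2\le\sqrt{D(1+\lambda)}\,\|p(\bar Y_i)\|_2.$$
Iterating bounds all higher derivatives. Expand $\partial^\nu p(0)$ in a Taylor series around $\bar Y_i$ and take expectations. With (8), this shows that every coefficient of $p$ is at most $(2d\lambda D)^{CD}\|p(\bar Y_i)\|_2$ in modulus. Hence $M_i^{-1}$ has norm at most $(2d\lambda D)^{CD}$. By (8), so do $M_i$ and $S_i$.

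*Estimation.* Each entry of $M_i$ and $S_i$ is a known linear combination of moments of $X$ of degree at most $2D$, with absolute coefficient sum at most $(2D)^{CD}$. Also $p_i=S_i^TM_i^{-1}\psi$.

Apply Lemma 4 with $\zeta=(2d\lambda D)^{-C'D}$ for a large absolute constant $C'$. On its event, the perturbation bound for matrix inverses gives
$$\|\hat F_i(\bar Y_i)-p_i(\bar Y_i)\|_2^2\le e^{-D}\le\beta\qquad\text{for all }i.$$
By orthogonality and (10),
$$\mathbb E|X-\hat F_i(\bar Y_i)|^2\le\mathbb E|X-F(\bar Y_i)|^2+3\beta d.$$
The same holds at $i=0$ against every constant.

Insert these bounds into (3) and use $\sum_is_i=\lambda$. The excess is at most $\frac32\lambda\beta d\le\alpha d$. Privacy follows by post-processing. The running time is that of Lemma 4 plus $K$ linear systems of size at most $(d+1)^D$. ∎

### C.4 Proof of Proposition 1

Regular low-density parity-check codes with $3$ checks per bit and $30$ bits per check can have linear distance [35]. Transposing their parity-check matrices gives, for infinitely many $d$, a matrix $A\in\{0,1\}^{d\times(d/10)}$ with two properties:

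- It has $3$ ones per row and $30$ per column, so $\|A\|_{\mathrm{op}}\le\sqrt{90}$.
- Any $cd$ rows are linearly independent over $\mathbb F_2$, and hence over $\mathbb Q$.

Let $u$ and $v$ be uniform on $[0,2\pi]^{d/10}$ and $[0,2\pi]^d$. Let $P$ and $Q$ be the laws of $\cos(Au)$ and $\cos(v)$, with the cosine taken coordinatewise. Both are $C$-Lipschitz images of Gaussians.

*Moments.* If $\nu$ is a nonzero integer vector with at most $cd$ nonzero entries, then $A^T\nu\neq0$, so $\mathbb Ee^{\mathrm i\langle\nu,Au\rangle}=0$. Any $cd$ coordinates of $Au$ are therefore independent and uniform modulo $2\pi$. Thus the moments of $P$ and $Q$ agree up to degree $cd$.

*Wasserstein distance.* For $\tau\in(0,1)$, a grid in $u$ covers the support of $P$ by $(C/\tau)^{d/10}$ balls of radius $\tau\sqrt d$. A point within $2\tau\sqrt d$ of a given center is within $3\tau$ of it in at least half of its coordinates. Under $Q$, the coordinates are independent and each does so with probability at most $C\sqrt\tau$.

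The doubled balls therefore have total $Q$-measure at most $C^d\tau^{d/4-d/10}$. This is below $1/2$ for a small absolute constant $\tau$. Hence $W_1(P,Q)\ge\tau\sqrt d/2$.

*Divergence.* Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $p,q$ be its convolutions with $P,Q$. With $E_j$ as in Section C.2, we have $|E_j|\le2d^{j/2}$. For $\sigma^2\ge d$,
$$\Big(\int|p-q|\Big)^2\le\int\frac{(p-q)^2}\gamma=\sum_j\frac{|E_j|^2}{\sigma^{2j}j!}\le4\sum_{j>cd}\frac1{j!}.$$
The squared Hellinger divergence is at most $\int|p-q|$, and slicing can only decrease it. This gives the stated bound for all large $d$ in the sequence. ∎
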